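# Sharp Rate Limits for Distributed Fractional Bayesian Learning in Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how far the choice of stepsize can improve the distributed fractional Bayesian algorithm of Yang, Lei, Wen and Hong, in which one sequence is both the likelihood exponent and the gradient stepsize. We assume smooth strongly convex costs of a scalar decision, a quantitative form of identifiability, and $\Gamma>0$, where $\Gamma$ measures the disagreement that the local gradients create on the network. With $M$ candidate parameters and a large horizon $T$, the best worst-case time-averaged squared decision error has order $(\Gamma\log M/T)^{2/3}$. The lower bound holds even for stepsizes that depend on the instance and on earlier data. For smooth models with a continuous parameter, we find the exact constant. Suppose that the true parameter is interior and the Cramér–Rao constant $V$ of the optimal decision is positive. Over all deterministic nonsummable stepsizes below a standard stability bound, the mean-square error $\mathcal E_t$ then satisfies $\min\,\limsup_t t\,\mathcal E_t/\log t=V/8$. Square-summable stepsizes attain neither optimum.

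## I. Introduction

### A. Backgrounds and Motivations

When agents optimize a cost with an unknown parameter, their decisions also generate the data from which the parameter is learned. Yang, Lei, Wen and Hong [1] proposed a distributed algorithm for this loop. Each agent raises its likelihood to a power $\alpha_t$, averages log-beliefs with its neighbors, and takes a distributed gradient step of the same size $\alpha_t$. For finitely many candidate parameters and $\alpha_t=O(1/t)$, they prove almost sure convergence and give a rate for the beliefs. They give no rate for the decision error, and they leave continuous parameters to future work.

Their experiments show that larger steps speed up learning. Larger steps also pull the agents toward their different local minimizers. We determine the best accuracy that this conflict allows.

### B. Problem Formulation and Challenges

There are $N\ge2$ agents, who seek the solution $x_*$ of

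$$\min_{x\in\mathbb R}\ \frac1N\sum_{i=1}^N J_i(x,\theta_*),\qquad \theta_*\in\Theta\subset\mathbb R^d. \tag{1}$$

In round $t$, agent $i$ plays $x_i^t$ and observes $y_i^t=J_i(x_i^t,\theta_*)+\epsilon_i^t$. The noises are independent, and $\epsilon_i^t$ has a positive density $e^{-\psi_i}$. The likelihood is thus $f_i(y|x,\theta)=e^{-\psi_i(y-J_i(x,\theta))}$. We measure accuracy at the decisions that the agents actually play:

$$\mathcal E_t=\frac1N\sum_{i=1}^N\mathbb E\,|x_i^t-x_*|^2 .$$

There are two main difficulties. First, a lower bound must cover irregular stepsizes, including those with bursts and long near-pauses. Second, an exact constant requires a second-order expansion of the beliefs, although the observations carry unequal weights and are taken at points that depend on earlier beliefs.

### C. Related Works

Log-belief averaging is analyzed in [4], [5]. Huang, Lei and Hong [2] combined it with a vanishing exponent that also serves as the stepsize of a best-response update. Both [1] and [2] concern a fixed finite set of candidates. When the parameter is learned from data that do not depend on the decisions, Yang and Lei [3] obtain mean-square error $O(1/(Nt))$ with a different algorithm. We know of no earlier rate or lower bound for the decision error of the algorithm in [1].

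Our contraction estimate adapts the Rényi-moment argument for fractional posteriors [6]; see also [5]. The closest statistical result is due to Ray, Avella Medina and Rush [7]. They apply one exponent $\alpha_n$ to all $n$ observations and show that the posterior mean is asymptotically equivalent to the maximum likelihood estimator when $\alpha_n\gg n^{-1/2}$. Here each observation keeps the exponent it first received, and this causes the logarithmic loss. Expanding a posterior by integration by parts is an idea of Woodroofe [8].

Distributed gradient descent is known to have disagreement proportional to its stepsize [9]. The lower bound of Koloskova et al. [10, Theorem 3] uses this fact to cap a constant stepsize and hence the progress of optimization. We use the same two steps to cap the progress of learning under varying stepsizes. Lower bounds over all schedules have also been studied for noiseless centralized gradient descent [11].

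**Table I. Comparison of decision guarantees**

| Work | Parameter set | Data depend on decisions | Result |
|---|---|---|---|
| [1], [2] | finite | yes | almost sure convergence |
| [3] | continuous | no | $O(1/(Nt))$ for another algorithm |
| Theorems 1, 2 | finite | yes | optimal worst-case time average of order $(\Gamma\log M/T)^{2/3}$ |
| Theorem 3 | continuous | yes | optimal anytime rate $V\log t/(8t)$ for deterministic schedules |

### D. Main Contribution

Under the assumptions of Section II and for $\Gamma>0$, we prove the following.

1. **Finite parameter sets.** We give worst-case bounds that match up to absolute constants, on every network and for all large horizons. The hard instances satisfy the assumptions of [1] on costs and likelihoods. With the $O(1/t)$ stepsizes of [1], the worst-case error is $\Omega(\log M/\log T)$.
2. **Continuous parameter sets.** On every regular instance with $V>0$, no admissible deterministic schedule keeps the error below $(V/8-\varepsilon)\log t/t$ for all large $t$. The schedule $\alpha_t\sim\sqrt{\log t/(t\log\log t)}$ attains the constant $V/8$. The same holds for the maximum a posteriori (MAP) variant suggested in [1, Remark 3].
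3. **The cause of the loss.** If the exponent and the gradient stepsize are chosen separately, the error is $O(1/t)$ in both settings.

## II. Algorithm and Assumptions

### A. Algorithm Design

Let $W=[w_{ij}]$ be the mixing matrix, let $\pi$ be the uniform distribution on $\Theta$, and let a prime on $J_i$ denote $\partial_x$.

**Algorithm 1** ([1]). Start from deterministic decisions $x_i^0$ and beliefs $q_i^0=\pi$. For $t\ge0$, set

$$q_i^{t+1}(\theta)\ \propto\ \prod_{j}\Big[f_j(y_j^t|x_j^t,\theta)^{\alpha_t}\,q_j^t(\theta)\Big]^{w_{ij}}, \tag{2}$$

$$x_i^{t+1}=\sum_j w_{ij}\Big[x_j^t-\alpha_t\big\langle J_j'(x_j^t,\theta)\big\rangle_j^{t+1}\Big], \tag{3}$$

where $\langle\cdot\rangle_i^t$ is the average under $q_i^t$. In the *MAP variant*, $\langle\cdot\rangle_i^t$ is instead evaluation at a measurably chosen maximizer of $q_i^t$. All statements about continuous $\Theta$ cover both versions.

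**Notation.** We translate coordinates so that $\theta_*=0$. Put

$$S_t=\sum_{s<t}\alpha_s,\qquad Q_t=\sum_{s<t}\alpha_s^2 .$$

The observations before round $t$ generate $\mathcal F_t$. For $v\in\mathbb R^N$, write $\bar v=\frac1N\sum_iv_i$ and $\|v\|^2=\frac1N\sum_iv_i^2$. The $L^p$ norm of a random quantity is $\|\cdot\|_p$. We write $U_t=\mathcal O(r_t)$ if $\|U_t\|_p=O(r_t)$ for every finite $p$. By Hölder's inequality, such estimates can be multiplied.

### B. Assumptions

**Assumption 1 (Network).** $W$ is nonnegative and doubly stochastic, and $W_0=W-\mathbf 1\mathbf 1^\top/N$ has spectral radius below one.

Hence $\|W\|,\|W_0\|\le1$ and $\|W_0^k\|=O(\rho^k)$ for some $\rho\in(0,1)$. Fix $\tau\ge1$ such that all entries of $W^k$ lie in $[\frac1{2N},\frac3{2N}]$ for $k\ge\tau$.

**Assumption 2 (Costs).** Each $J_i(\cdot,\theta)$ is $C^2$ and strongly convex. A compact interval $X$ contains all their minimizers and all $x_i^0$. For $x\in X$,

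$$0<\mu\le J_i''(x,\theta)\le L,\qquad |J_i'(x,\theta)-J_i'(x,0)|\le L|\theta| .$$

If $\alpha_t\le1/L$, each local gradient map is nondecreasing on $X$ and moves neither endpoint outward. All iterates therefore stay in $X$. We call a schedule **admissible** if it is deterministic, $0<\alpha_t\le\min\{1,1/L\}$, and $S_t\to\infty$. It need not be monotone or square-summable.

Let $g_i=J_i'(x_*,0)$, so that $\bar g=0$. Define

$$R=(\mathrm{Id}-W_0)^{-1}W_0,\qquad \Gamma=\|Rg\|=\Big\|\sum_{k\ge1}W^kg\Big\| . \tag{4}$$

Then $\Gamma>0$ exactly when $Wg\neq0$, that is, when one round of averaging does not cancel the local gradients at the optimum.

**Assumption 3 (Identifiability).** Let $D_i(x,\theta)=-\log\int\sqrt{f_i(y|x,\theta)f_i(y|x,0)}\,dy$. There is $\kappa>0$ such that

$$\frac1N\sum_i\inf_{x\in X}D_i(x,\theta)\ge\kappa|\theta|^2\qquad\text{for all }\theta\in\Theta .$$

This is a quantitative version of [1, Assumption 5]. The last assumption is used only for continuous parameters.

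**Assumption 4 (Regular continuous model).** $\Theta$ is compact and convex, with $\theta_*$ in its interior. Each $J_i$ is $C^4$ near $X\times\Theta$. Each $\psi_i$ is $C^4$, with bounded derivatives of orders two to four.

Gaussian and logistic noise both qualify. We record some consequences.

Integrating $e^{-\psi_i(z+a)}\ge e^{-\psi_i(z)-a\psi_i'(z)-Ca^2}$ gives $\mathbb Ee^{-a\psi_i'(\epsilon_i)}\le e^{Ca^2}$. So $\psi_i'(\epsilon_i)$ has all exponential moments. Differentiating $\mathbb Ee^{\psi_i(\epsilon_i)-\psi_i(\epsilon_i+a)}=1$ twice at $a=0$ then gives $\mathbb E\psi_i'=0$ and $\mathbb E\psi_i''=\mathbb E(\psi_i')^2=:\iota_i>0$. The local and average Fisher informations are

$$F_i(x)=\iota_i\,\nabla_\theta J_i(x,0)\nabla_\theta J_i(x,0)^\top,\qquad F=\frac1N\sum_iF_i(x_*).$$

Jensen's inequality gives $D_i(x,\theta)\le C|J_i(x,\theta)-J_i(x,0)|^2$. Letting $\theta\to0$ in Assumption 3 therefore shows that $F$ is positive definite.

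Put $h_i=J_i''(x_*,0)$, and define

$$\gamma=-\frac1{N\bar h}\sum_i\nabla_\theta J_i'(x_*,0),\qquad V=\gamma^\top(NF)^{-1}\gamma . \tag{5}$$

The vector $\gamma$ is the gradient of the solution of (1) with respect to the parameter. Thus $V/t$ is the Cramér–Rao bound for estimating that solution from $t$ rounds of all agents' observations at $x_*$.

## III. Convergence Analysis

We first bound the spread of the beliefs, and then treat finite and continuous parameter sets in turn.

### A. Belief Convergence

Iterating (2) gives $q_i^t\propto e^{\ell_i^t}\pi$, where

$$\ell_i^t(\theta)=\sum_{s<t}\sum_j\alpha_s[W^{t-s}]_{ij}\log\frac{f_j(y_j^s|x_j^s,\theta)}{f_j(y_j^s|x_j^s,0)} . \tag{6}$$

The next two lemmas hold for any deterministic exponents $\alpha_t\in[0,1]$ with $S_t\to\infty$ and any $\mathcal F_t$-measurable decisions in $X$.

**Lemma 1.** Let Assumptions 1 and 3 hold, and put $\kappa_t=\kappa(S_t-\tau)_+$. Then

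$$\mathbb E\,e^{\ell_i^t(\theta)}\le e^{-\kappa_t|\theta|^2}. \tag{7}$$

If $|\Theta|=M$ and $S_t\ge2\tau$, then

$$\mathbb E\langle|\theta|^2\rangle_i^t\le\frac{2\log M}{\kappa S_t}. \tag{8}$$

*Proof.* Let $\Lambda$ be the likelihood ratio of agent $j$ in round $s$. The function $w\mapsto\log\mathbb E[\Lambda^w|\mathcal F_s]$ is convex, vanishes at $0$ and $1$, and equals $-D_j(x_j^s,\theta)$ at $1/2$. On $[0,1]$ it is therefore at most $-2\min\{w,1-w\}D_j(x_j^s,\theta)$.

Take $w=\alpha_s[W^{t-s}]_{ij}$. If $t-s\ge\tau$, then $\min\{w,1-w\}\ge\alpha_s/(2N)$. By independence across agents, the factor of $e^{\ell_i^t(\theta)}$ from such a round has conditional mean at most $e^{-\alpha_s\kappa|\theta|^2}$. The factor from any other round has conditional mean at most one. Successive conditioning proves (7).

For finite $\Theta$ we have $q_i^t(\theta)\le e^{\ell_i^t(\theta)}$, so $\mathbb E\langle e^{\kappa_t|\theta|^2}\rangle_i^t\le M$. Jensen's inequality gives (8). ∎

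Under Assumption 4, the derivatives of $\ell_i^t$ of orders one to four are bounded on $\Theta$ by

$$B=1+C\sum_{s<t}\sum_j\alpha_s[W^{t-s}]_{ij}\big(1+|\psi_j'(\epsilon_j^s)|\big)$$

for some constant $C\ge1$. Note that $S_t\le B=\mathcal O(S_t)$.

**Lemma 2.** Let Assumptions 1, 3 and 4 hold. For every $k\ge1$,

$$\langle|\theta|^k\rangle_i^t=\mathcal O(S_t^{-0.45k}). \tag{9}$$

*Proof.* Write $\ell=\ell_i^t$ and $U=\int e^{\ell+\kappa_t|\theta|^2}d\pi$. By (7), $\mathbb EU\le1$. Let $\hat\theta$ maximize $\ell$, so that $\ell(\hat\theta)\ge\ell(0)=0$.

The set $\hat\theta+(\Theta-\hat\theta)/B$ lies in $\Theta$ and has $\pi$-measure $B^{-d}$. Both $\ell$ and $\kappa_t|\theta|^2$ are $O(B)$-Lipschitz, so they vary by at most a constant on this set. Hence

$$\int e^\ell d\pi\ge cB^{-d},\qquad U\ge cB^{-d}e^{\kappa_t|\hat\theta|^2}.$$

For both versions of the algorithm, it follows that $\langle e^{\kappa_t|\theta|^2}\rangle\le CB^dU$.

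Let $P=\langle\mathbb 1\{|\theta|>S_t^{-0.45}\}\rangle\le1$. For $p\ge1$, the Markov and Cauchy–Schwarz inequalities give

$$\mathbb EP^p\le\mathbb EP^{1/2}\le C\exp(-\kappa_tS_t^{-0.9}/2)\,(\mathbb EB^d)^{1/2}.$$

This decays faster than every power of $S_t$. Since $\Theta$ is bounded, (9) follows. ∎

### B. Decision Convergence for Finite Parameter Sets

Define

$$u^t=x^t-x_*\mathbf 1,\qquad e^t=u^t-\bar u^t\mathbf 1,\qquad \eta_i^t=\langle J_i'(x_*,\theta)\rangle_i^{t+1}-g_i .$$

Then $|\eta_i^t|\le L\langle|\theta|\rangle_i^{t+1}$. Let $H^t$ be the diagonal matrix with entries

$$H_i^t=\int_0^1\langle J_i''(x_*+ru_i^t,\theta)\rangle_i^{t+1}dr\in[\mu,L].$$

The update (3) becomes

$$u^{t+1}=W\big[u^t-\alpha_t(g+H^tu^t+\eta^t)\big], \tag{10}$$

$$e^{t+1}=W_0\big[e^t-\alpha_t(g+H^tu^t+\eta^t)\big]. \tag{11}$$

The following elementary lemma is proved in Appendix A.

**Lemma 3.** Let the schedule be admissible, and let $\beta>0$ and $0<c\le L$.

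(a) If nonnegative sequences satisfy $v_{t+1}\le(1-c\alpha_t)v_t+\alpha_tr_t$ for large $t$, then $\limsup S_t^\beta v_t\le c^{-1}\limsup S_t^\beta r_t$.

(b) $\sum_{s<t}\rho^{t-s}(1+S_s)^{-\beta}=O(S_t^{-\beta})$.

**Theorem 1 (Upper bound).** Let $\mathcal P$ be the class of problems that satisfy Assumptions 1–3 with given $W,g,X,\mu,L,\kappa$ and $|\Theta|=M\ge2$. Suppose $\Gamma>0$. Take

$$\alpha_t=\min\{1,\,1/L,\,a(t+1)^{-1/3}\},\qquad a=\Big(\frac{\log M}{\kappa\Gamma^2}\Big)^{1/3}.$$

Then

$$\limsup_{t\to\infty}\ t^{2/3}\sup_{\mathcal P}\mathcal E_t\le10\,\frac{L^2}{\mu^2}\Big(\frac{\Gamma\log M}{\kappa}\Big)^{2/3}.$$

*Proof.* Put $z^t=u^t+\alpha_tRg$. Since $Rg=WRg+Wg$, equation (10) gives

$$z^{t+1}=W(\mathrm{Id}-\alpha_tH^t)z^t+\alpha_t^2WH^tRg-\alpha_tW\eta^t+(\alpha_{t+1}-\alpha_t)Rg .$$

Therefore, for every $p\ge1$,

$$\|z^{t+1}\|_p\le(1-\mu\alpha_t)\|z^t\|_p+\alpha_t\Big[L\Gamma\alpha_t+\|\eta^t\|_p+\Gamma\Big|1-\frac{\alpha_{t+1}}{\alpha_t}\Big|\Big]. \tag{12}$$

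Take $p=2$. We have $S_t\sim\frac32at^{2/3}$. By (8), the bracket is at most $(1+2/\sqrt3+o(1))L\Gamma a\,t^{-1/3}$, uniformly over $\mathcal P$.

Apply Lemma 3(a) with $\beta=1/2$ to $\sup_{\mathcal P}\|z^t\|_2$, and use $\sqrt{\mathcal E_t}\le\|z^t\|_2+\Gamma\alpha_t$. This yields

$$\limsup_t\ t^{1/3}\sup_{\mathcal P}\sqrt{\mathcal E_t}\le(2+2/\sqrt3)(L/\mu)\,\Gamma a .$$

Since $(2+2/\sqrt3)^2<10$, the claim follows. ∎

We now construct the hard instances. Fix any $W$ satisfying Assumption 1, any $M\ge2$, and any $g$ with $\bar g=0$ and $\max_i|g_i|\le1/2$. Choose a smooth $\phi:\mathbb R\to[1,5]$ with $|\phi''|\le2$ and $\phi(x)=3+x$ on $X=[-1,1]$. For $0<\delta\le1/8$, the instance $P_\delta$ has

$$J_i(x,\theta)=\tfrac12x^2+g_ix-\theta\phi(x),\qquad x_i^0=1. \tag{13}$$

Its noise density is $\frac12e^{-|z|}$. Its parameter set consists of $\theta_*=0$ and $M-1$ distinct points of $[\delta,2\delta]$. Its solution is $x_*=0$.

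On all of $\mathbb R$, the curvatures lie in $[1/2,3/2]$, the log-likelihood ratios are bounded by $5/4$, and every false parameter is distinguishable from the true one. So $P_\delta$ satisfies Assumptions 1, 4 and 5 of [1].

For two of these noise densities shifted by $a\in[0,1]$, direct integration gives

$$D=\tfrac a2-\log(1+\tfrac a2)\ge\tfrac{a^2}{12},\qquad \mathrm{KL}=a-1+e^{-a}\le\tfrac{a^2}2 .$$

On $X$, the shift is $a=\theta\phi(x)\in[2\theta,8\delta]$. Hence $P_\delta$ belongs to the class $\mathcal P$ with $X=[-1,1]$, $\mu=L=1$ and $\kappa=1/3$. We call this class $\mathcal P_0$.

Writing $m_i^t=\langle\theta\rangle_i^t\in[0,2\delta]$, the decision update on $P_\delta$ is

$$x^{t+1}=W\big[(1-\alpha_t)x^t+\alpha_t(m^{t+1}-g)\big]. \tag{14}$$

A **stepsize rule** is any sequence of $\mathcal F_t$-measurable $\alpha_t\in[0,1]$, common to all agents. It may depend on the horizon and on the instance, including its true parameter.

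**Lemma 4.** There is $\delta_0=\delta_0(W)>0$ with the following property. On $P_\delta$ with $\delta\le\delta_0$, under every stepsize rule, with probability at least $1/2$,

$$\bar x^t\ge\frac\delta{16}\quad\text{for all }t\text{ such that }S_t\le s_\delta:=\frac{\log M}{64\delta^2}.$$

*Proof.* Let $\lambda_i^t=-\frac1{M-1}\sum_{\theta\ne0}\ell_i^t(\theta)$. Then $\lambda^0=0$ and $\lambda^{t+1}=W(\lambda^t+\alpha_t\zeta^t)$, where

$$|\zeta_i^t|\le8\delta,\qquad \mathbb E[\zeta_i^t|\mathcal F_t]\le32\delta^2 .$$

We have $\lambda^t-\bar\lambda^t\mathbf 1=\sum_{s<t}\alpha_sW_0^{t-s}\zeta^s$. Its entries are at most one if $\delta_0$ is small enough.

Since $S_{s+1}$ is $\mathcal F_s$-measurable, the process

$$\sum_{s<t}\mathbb 1\{S_{s+1}\le s_\delta\}\,\alpha_s\big(\bar\zeta^s-\mathbb E[\bar\zeta^s|\mathcal F_s]\big)$$

is a martingale. Its variance is at most $64\delta^2s_\delta=\log M$. By Kolmogorov's maximal inequality, with probability at least $1/2$ it never exceeds $\sqrt{2\log M}\le1+\frac12\log M$.

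On this event, whenever $S_t\le s_\delta$,

$$\lambda_i^t\le1+32\delta^2s_\delta+1+\tfrac12\log M=2+\log M .$$

Jensen's inequality then gives

$$\sum_{\theta\ne0}e^{\ell_i^t(\theta)}\ge(M-1)e^{-\lambda_i^t}\ge\frac1{2e^2}>\frac1{15}.$$

So the false parameters carry belief at least $1/16$, and $m_i^t\ge\delta/16$. By (14), $\bar x^t$ is a convex combination of $1,\bar m^1,\dots,\bar m^t$. This proves the lemma. ∎

**Theorem 2 (Lower bound).** Fix $W,g,M$ as above.

(a) Suppose $\Gamma>0$. For every $T\ge T_0(W,g,M)$, there is one instance $P_\delta$ on which every stepsize rule satisfies, with probability at least $1/2$,

$$\frac1T\sum_{t=1}^T\|x^t-x_*\mathbf 1\|^2\ge2^{-13}\Big(\frac{\Gamma\log M}{T}\Big)^{2/3}.$$

Consequently, for all large $T$,

$$2^{-14}\Big(\frac{\Gamma\log M}T\Big)^{2/3}\le\inf_{\text{rules}}\ \sup_{\mathcal P_0}\ \frac1T\sum_{t=1}^T\mathcal E_t\le2^{6}\Big(\frac{\Gamma\log M}T\Big)^{2/3}.$$

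(b) For every admissible schedule and all large $T$,

$$\sup_{\mathcal P_0}\mathcal E_T\ge2^{-15}\frac{\log M}{S_T}.$$

This is $\omega(T^{-1/2})$ if $\sum_t\alpha_t^2<\infty$, and $\Omega(\log M/\log T)$ if $\alpha_t=O(1/t)$.

*Proof.* (a) Choose $\delta^3=\Gamma\log M/(128T)$, so that $s_\delta=2T\delta/\Gamma$. Work on the event of Lemma 4. If $S_T\le s_\delta$, the time-averaged squared error is at least $\delta^2/256$.

Suppose instead that $S_T>s_\delta$. We claim that $\sum_{t=1}^T\|e^t\|^2>T\delta^2$. By (14),

$$e^{t+1}=W_0\big[e^t-\alpha_t(g+e^t-m^{t+1})\big],\qquad e^0=0.$$

Summing over $t<T$ and solving for the sum gives

$$\sum_{t=1}^Te^t=-R\Big[S_Tg+e^T+\sum_{t<T}\alpha_t(e^t-m^{t+1})\Big].$$

If the claim fails, Cauchy–Schwarz gives $\|\sum_{t\le T}e^t\|\le T\delta$ and $\sum_{t<T}\alpha_t\|e^t\|\le\delta\sqrt{TS_T}$. Also $\|e^T\|\le1$. Dividing by $S_T>s_\delta$, we obtain

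$$\Gamma\le\frac\Gamma2+\|R\|\Big(\frac1{s_\delta}+\sqrt{\frac{\Gamma\delta}2}+2\delta\Big).$$

As $T\to\infty$, we have $\delta\to0$ and $s_\delta\to\infty$, so this is false for large $T$. The claim follows.

In both cases the time-averaged squared error is at least $\delta^2/256\ge2^{-13}(\Gamma\log M/T)^{2/3}$. Taking expectations gives the lower minimax bound. Averaging Theorem 1 over $t\le T$ gives the upper one, because $30\cdot3^{2/3}<64$.

(b) Choose $\delta^2=\log M/(64S_T)$. Lemma 4 gives $\mathcal E_T\ge\delta^2/512$. Finally, square summability implies $S_T=o(\sqrt T)$, and $\alpha_t=O(1/t)$ implies $S_T=O(\log T)$. ∎

**Remark 1.** The hard instance depends on $T$, as is usual for minimax bounds. On a fixed instance with $\alpha_t\sim a/t$, the limit computed in the proof of [1, Theorem 3] gives $q_i^T(\theta)=T^{-aZ+o(1)}$, where $Z$ is the average KL divergence at $x_*$. The order $1/T$ stated in [1, Remark 4] therefore requires $aZ\ge1$. Theorem 2(b) measures the effect of small $Z$ on the decisions.

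### C. Decision Convergence for Continuous Parameter Sets

In $P_\delta$, all false candidates pull the decision in the same direction. Around an interior point of a continuous set, these pulls cancel to first order. The leading random term is then the martingale

$$Y_t=\gamma^\top F^{-1}Z_t,\qquad Z_t=\sum_{s<t}\frac{\alpha_s}N\sum_j\psi_j'(\epsilon_j^s)\nabla_\theta J_j(x_j^s,0).$$

We first analyze schedules that satisfy

$$\alpha_t=O(S_t^{-3/4}). \tag{15}$$

Lemma 7 will show that every schedule with a small error satisfies (15) automatically. The next lemma is proved in Appendix B.

**Lemma 5.** Let Assumptions 1–4 hold, and let an admissible schedule satisfy (15). Then $u^t$ and $\eta^t$ are $\mathcal O(S_t^{-3/4})$. Moreover, for a deterministic constant $b$,

$$\bar\eta^t=\frac{b-\bar hY_t}{S_t}+\mathcal O(S_t^{-1.35}). \tag{16}$$

**Lemma 6.** Under the hypotheses of Lemma 5, put $\sigma_t^2=\mathbb EY_t^2$ and $A_t=1+\max_{s\le t}\alpha_sS_s$. Then $\sigma_t^2=\sum_{s<t}\alpha_s^2V_s$ with $0\le V_s\to V$, and

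$$\sigma_t-o(1)\ \le\ S_t\sqrt{\mathcal E_t}\ \le\ \sigma_t+O(A_t). \tag{17}$$

*Proof.* Orthogonality of martingale increments gives the formula for $\sigma_t^2$, with

$$V_s=N^{-2}\sum_j\gamma^\top F^{-1}\,\mathbb E[F_j(x_j^s)]\,F^{-1}\gamma .$$

Lemma 5 implies $V_s\to V$.

Next we isolate the deterministic part of the disagreement. Set

$$\hat e^t=W_0^te^0-\sum_{s<t}\alpha_sW_0^{t-s}g .$$

By (11), (15), Lemma 5 and Lemma 3(b), we have $e^t=\hat e^t+\mathcal O(S_t^{-3/2})$. Since $\alpha_s\le A_t/(1+S_s)$ for $s\le t$, Lemma 3(b) also gives $\hat e^t=O(A_t/S_t)$.

By (9) and Lemma 5, $H_i^t=h_i+\mathcal O(S_t^{-0.45})$. Hence $H_i^tu_i^t=h_iu_i^t+\mathcal O(S_t^{-1.2})$. Averaging (10) and inserting (16) yields

$$\bar u^{t+1}=\bar u^t-\alpha_t\Big[\bar h\Big(\bar u^t-\frac{Y_t}{S_t}\Big)+k_t+\mathcal O(S_t^{-1.2})\Big],\qquad k_t=\frac b{S_t}+\frac1N\sum_ih_i\hat e_i^t .$$

Define a deterministic sequence by $\Delta_1=0$ and $\Delta_{t+1}=(1-\bar h\alpha_t)\Delta_t-\alpha_tk_t$. Since $A_t$ is nondecreasing, Lemma 3(a) applied to $|\Delta_t|/A_t$ gives $\Delta_t=O(A_t/S_t)$.

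By (15), $Q_t=O(S_t^{1/4})$, so $\|Y_t\|_2=O(S_t^{1/8})$. The remainder $z_t=\bar u^t-Y_t/S_t-\Delta_t$ therefore satisfies

$$z_{t+1}=(1-\bar h\alpha_t)z_t-\frac{Y_{t+1}-Y_t}{S_{t+1}}+\alpha_tr_t,\qquad\|r_t\|_2=O(S_t^{-1.2}).$$

Split $z_t=z_t'+z_t''$, where $z_1'=0$ and $z'$ is driven only by the martingale increments. Orthogonality gives

$$\mathbb E(z_{t+1}')^2\le(1-\bar h\alpha_t)\,\mathbb E(z_t')^2+\alpha_t\,O(S_t^{-11/4}).$$

By Lemma 3(a), $\|z_t'\|_2=O(S_t^{-11/8})$ and $\|z_t''\|_2=O(S_t^{-1.2})$. Thus

$$\|\bar u^t-Y_t/S_t-\Delta_t\|_2=o(1/S_t).$$

Since $\Delta_t$ is deterministic and $\mathcal E_t\ge\operatorname{Var}(\bar u^t)$, the lower bound in (17) follows. The upper bound follows from $\sqrt{\mathcal E_t}\le\|\bar u^t\|_2+\|e^t\|_2$. ∎

**Lemma 7.** Let Assumptions 1–4 hold with $\Gamma>0$. Every admissible schedule satisfies

$$\alpha_t^2=O(\mathcal E_t+\mathcal E_{t+1}).$$

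In particular, $\mathcal E_t=O(t^{-6/7})$ implies (15).

*Proof.* Rearranging (11) and using $L\alpha_t\le1$ gives

$$\alpha_t\big(\|Wg\|-\|\eta^t\|_2\big)\le2\sqrt{\mathcal E_t}+\sqrt{\mathcal E_{t+1}} .$$

Here $Wg\ne0$, and $\|\eta^t\|_2\to0$ by Lemma 2. This proves the first claim. If $\mathcal E_t=O(t^{-6/7})$, then $\alpha_t=O(t^{-3/7})$ and $S_t=O(t^{4/7})$, which give (15). ∎

We also use Hardy's inequality [12, Theorem 326]: every nonnegative sequence $(\alpha_t)$ satisfies

$$G_T:=\sum_{t=1}^T\Big(\frac{S_t}t\Big)^2\le4Q_T . \tag{18}$$

**Theorem 3 (Exact optimal rate).** Let Assumptions 1–4 hold with $\Gamma>0$ and $V>0$. Consider Algorithm 1 or its MAP variant, with an admissible schedule.

(a) For every such schedule,

$$\limsup_{t\to\infty}\frac{t\,\mathcal E_t}{\log t}\ge\frac V8 .$$

(b) If $\alpha_t\sim\sqrt{\log t/(t\log\log t)}$, then $t\,\mathcal E_t/\log t\to V/8$.

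(c) If $\sum_t\alpha_t^2<\infty$, then $\limsup_t t\,\mathcal E_t/(\log t\log\log t)=\infty$. If $\alpha_t=O(1/t)$, then $\liminf_t\mathcal E_t\log^2t>0$.

*Proof.* We begin with (c). Whenever (15) holds, $\sigma_t$ is nondecreasing and eventually positive, so (17) gives $\liminf_tS_t^2\mathcal E_t>0$. If $\alpha_t=O(1/t)$, then $S_t=O(\log t)$ and (15) holds. This proves the second claim.

For the first claim, suppose that $\mathcal E_t=O(\log t\log\log t/t)$. Lemma 7 gives (15). Hence, for some $c>0$ and all large $t$,

$$\frac{S_t^2}{t^2}\ge\frac c{t\log t\log\log t}.$$

The right side is not summable, so (18) forces $Q_t\to\infty$. This proves (c).

(a) We may assume that the limit superior is finite. Choose any $K$ with $KV>\limsup_t t\,\mathcal E_t/\log t$. Lemma 7 gives (15) and $\alpha_t^2=O(\log t/t)$. Therefore

$$Q_T=O(\log^2T). \tag{19}$$

By (c), $Q_t\to\infty$, and so $\sigma_t^2\sim VQ_t$. The lower bound in (17) now gives $Q_t/S_t^2\le K\log t/t$ for large $t$. Combining this with (18),

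$$G_t-G_{t-1}=\frac{S_t^2}{t^2}\ge\frac{Q_t}{Kt\log t}\ge\frac{G_t}{4Kt\log t}.$$

Thus $\log G_t-\log G_{t-1}\ge1/(4Kt\log t)$. Summation yields, for some $c>0$,

$$4Q_T\ge G_T\ge c\,(\log T)^{1/(4K)} .$$

Comparison with (19) gives $1/(4K)\le2$, that is, $K\ge1/8$.

(b) This schedule satisfies (15). Comparison with integrals gives

$$S_t^2\sim\frac{4t\log t}{\log\log t},\qquad Q_t\sim\frac{\log^2t}{2\log\log t},\qquad A_t=O\Big(\frac{\log t}{\log\log t}\Big)=o(\sqrt{Q_t}).$$

By (17), $\mathcal E_t\sim VQ_t/S_t^2\sim V\log t/(8t)$. ∎

Both losses disappear when the two roles of $\alpha_t$ are separated.

**Proposition 1.** Let Assumptions 1–3 hold. Use exponent $1$ in (2) and stepsize $1/(\mu(t+t_0))$ in (3), with $t_0\ge L/\mu$. Then $\sup_{\mathcal P}\mathcal E_t=O(\log M/t)$ for finite $\Theta$, and $\mathcal E_t=O(1/t)$ under Assumption 4.

*Proof.* Lemmas 1 and 2 apply with $S_t=t$. Inequality (12), with the new gradient stepsize, becomes

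$$(t+t_0)\|z^{t+1}\|_p\le(t+t_0-1)\|z^t\|_p+\mu^{-1}\|\eta^t\|_p+O(1/t).$$

By telescoping, a bound of order $t^{-\beta}$ on $\|\eta^t\|_p$ with $0<\beta<1$ passes to $\|u^t\|_p$. The finite case now follows from (8).

Under Assumption 4, (9) first gives $u^t=\mathcal O(t^{-0.45})$. The decomposition in Step 2 of Appendix B, now with martingale terms of size $\mathcal O(t^{1/2})$, gives

$$\nabla\ell_i^t(0)=\mathcal O(t^{1/2}),\qquad\nabla^2\ell_i^t(0)=-tF+\mathcal O(t^{0.55}).$$

The first identity in (21), which uses only Lemma 2, then yields $tF\langle\theta\rangle_i^t=\nabla\ell_i^t(0)+\mathcal O(t^{0.1})$. So $\langle\theta\rangle_i^t=\mathcal O(t^{-1/2})$. Since $\langle|\theta|^2\rangle_i^t=\mathcal O(t^{-0.9})$, both $\eta^t$ and $u^t$ are $\mathcal O(t^{-1/2})$. ∎

## IV. Examples

Both examples are evaluated analytically from the results above.

### A. Finitely Many Candidates on a Ring

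Place $N\ge3$ agents on a ring, with self-weight $1/2$ and weight $1/4$ on each neighbor. Take $g_i=\frac12\cos(2\pi i/N)$. This is an eigenvector of $W$ with eigenvalue $\cos^2(\pi/N)$, so $\Gamma=\cot^2(\pi/N)/\sqrt8$.

By Theorem 2, the best worst-case time-averaged error for large $T$ has order $N^{4/3}(\log M/T)^{2/3}$. The leading term grows with the network under every stepsize rule. In the setting of [3], by contrast, connectivity affects only the lower-order terms.

### B. An Interval of Candidates

Take the costs (13) with $\Theta=[-1/4,1/4]$, standard Gaussian noise, and $Wg\ne0$. Then $D_i(x,\theta)=\theta^2\phi(x)^2/8\ge\theta^2/2$ on $X$, so Assumptions 2–4 hold. Here $\gamma=1$, $F=9$ and $V=1/(9N)$. Lemma 6 gives the rates in Table II.

**Table II. Mean-square error under admissible schedules**

| Asymptotic form of $\alpha_t$ | $\mathcal E_t$ |
|---|---|
| $a/t$ | of order $1/\log^2t$ |
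| $at^{-p}$, $\ 1/2<p<1$ | of order $t^{-2(1-p)}$ |
| $a/\sqrt t$, any $a>0$ | $\sim\log t/(36Nt)$ |
| $\sqrt{\log t/(t\log\log t)}$ | $\sim\log t/(72Nt)$, which is optimal |

## V. Conclusion

Using one sequence for both tempering and descent limits the accuracy of Algorithm 1 whenever $\Gamma>0$. For finite parameter sets, the optimal worst-case time-averaged error has order $(\Gamma\log M/T)^{2/3}$. For regular continuous models with $V>0$, the optimal anytime error over admissible schedules is $V\log t/(8t)$.

The second result concerns one deterministic schedule used at all times. It does not cover data-dependent schedules or schedules tuned to a single final time. Those cases, and variants of the algorithm with gradient tracking, are not settled here.

## Appendix A: Proof of Lemma 3

(a) We may assume that $\limsup S_t^\beta r_t$ is finite. Fix $r>\limsup S_t^\beta r_t$ and $0<c'<c$, and put $a_t=S_t^\beta v_t$. Since $(S_{t+1}/S_t)^\beta=1+o(\alpha_t)$, for large $t$ we have $a_{t+1}\le(1-c'\alpha_t)a_t+\alpha_tr$. Equivalently,

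$$a_{t+1}-r/c'\le(1-c'\alpha_t)(a_t-r/c').$$

Because $\sum_t\alpha_t=\infty$, it follows that $\limsup a_t\le r/c'$. Let $r$ and $c'$ tend to their limiting values.

(b) Since $\alpha_s\le1$, we have $1+S_t\le(1+S_s)(1+t-s)$. The sum is therefore at most $(1+S_t)^{-\beta}\sum_{k\ge1}\rho^k(1+k)^\beta$. ∎

## Appendix B: Proof of Lemma 5

Fix an agent $i$, and write $S=S_t$, $\ell=\ell_i^t$ and $\langle\cdot\rangle=\langle\cdot\rangle_i^t$. Comparison with an integral gives

$$\sum_{s<t}\alpha_s(1+S_s)^{-\beta}=O(S^{1-\beta})\qquad(0<\beta<1).$$

In particular, (15) implies $Q_t=O(S^{1/4})$.

For martingale differences $\xi_s$ and $p\ge2$, the Burkholder [13, Theorem 2.10] and Minkowski inequalities give $\|\sum_s\xi_s\|_p\le C_p(\sum_s\|\xi_s\|_p^2)^{1/2}$. Every martingale with increments $\mathcal O(\alpha_s)$ is therefore $\mathcal O(S^{1/8})$. This includes $Z_t$.

**Step 1: From beliefs to decisions.** The gradients are bounded on $X\times\Theta$. So (11), (15) and Lemma 3(b) give $e^t=\mathcal O(S^{-3/4})$. Averaging (10) gives

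$$|\bar u^{t+1}|\le(1-\mu\alpha_t)|\bar u^t|+\alpha_t\big(L\|e^t\|+\|\eta^t\|\big).$$

By Lemma 3(a), if $\eta^t=\mathcal O(S^{-\beta})$ with $0<\beta\le3/4$, then $u^t=\mathcal O(S^{-\beta})$.

**Step 2: From decisions to the log-belief.** Suppose that $u^t=\mathcal O(S^{-\beta})$ with $0<\beta\le3/4$. Differentiate (6) up to three times at $0$, and make three replacements.

- Replacing $[W^{t-s}]_{ij}$ by $1/N$ costs $\mathcal O(S^{-3/4})$, by Lemma 3(b).
- In the second and third derivatives, replacing each summand by its conditional mean costs $\mathcal O(S^{1/8})$.
- These conditional means are Lipschitz functions of $x_j^s$. Evaluating them at $x_*$ costs $\mathcal O(S^{1-\beta})$.

Hence, for a deterministic tensor $\mathcal T$ that does not depend on $i$ or $t$,

$$\begin{aligned}\nabla\ell(0)&=Z_t+\mathcal O(S^{-3/4}),\\ \nabla^2\ell(0)&=-SF+\mathcal O(S^{1-\beta}),\\ \nabla^3\ell(0)&=S\,\mathcal T+\mathcal O(S^{1-\beta}).\end{aligned}\tag{20}$$

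**Step 3: Integration by parts.** Choose a smooth function $\chi$ that is compactly supported in the interior of $\Theta$ and equals one near $0$. Then $|1-\chi|+|\nabla\chi|\le C|\theta|^3$ on $\Theta$. The gradients of $\chi e^\ell$ and of $\chi e^\ell\theta$ integrate to zero, so

$$\langle\chi\nabla\ell+\nabla\chi\rangle=0,\qquad\langle(\chi\nabla\ell+\nabla\chi)\theta^\top+\chi\,\mathrm{Id}\rangle=0 .$$

Removing the cutoff costs at most $CB\langle|\theta|^3\rangle=\mathcal O(S^{-0.35})$, by (9). Therefore, with $\nu=1$,

$$\langle\nabla\ell\rangle=\mathcal O(S^{-0.35}),\qquad\langle\nabla\ell\;\theta^\top\rangle=-\nu\,\mathrm{Id}+\mathcal O(S^{-0.35}). \tag{21}$$

In the MAP variant, $\chi\nabla\ell$ vanishes at the maximizer, so (21) holds with $\nu=0$.

We will insert into (21) the Taylor expansion

$$\nabla\ell(\theta)=\nabla\ell(0)+\nabla^2\ell(0)\theta+\tfrac12\nabla^3\ell(0)[\theta\theta^\top]+O(B|\theta|^3). \tag{22}$$

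**Step 4: First estimate.** By (9), $\eta^t=\mathcal O(S^{-0.45})$. Steps 1 and 2 therefore apply with $\beta=0.45$. The first identity in (21), together with (9) and (22), gives

$$SF\langle\theta\rangle=Z_t+\mathcal O(S^{0.1}).$$

So $\langle\theta\rangle=\mathcal O(S^{-7/8})$. Taylor expansion of $J_i'(x_*,\cdot)$ gives

$$\eta_i^{t-1}=\nabla_\theta J_i'(x_*,0)^\top\langle\theta\rangle+\tfrac12\operatorname{tr}\big(\nabla^2_\theta J_i'(x_*,0)\langle\theta\theta^\top\rangle\big)+\mathcal O(S^{-1.35}). \tag{23}$$

Since $\langle\theta\theta^\top\rangle=\mathcal O(S^{-0.9})$, we get $\eta^t=\mathcal O(S^{-7/8})$. Step 1 now gives $u^t=\mathcal O(S^{-3/4})$, and (20) holds with $\beta=3/4$.

**Step 5: Second estimate.** We have $\nabla\ell(0)\langle\theta\rangle^\top=\mathcal O(S^{-3/4})$ and $(\nabla^2\ell(0)+SF)\langle\theta\theta^\top\rangle=\mathcal O(S^{-0.65})$. The second identity in (21) therefore gives

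$$S\langle\theta\theta^\top\rangle=\nu F^{-1}+\mathcal O(S^{-0.35}).$$

Also $(\nabla^2\ell(0)+SF)\langle\theta\rangle=\mathcal O(S^{-5/8})$. The first identity in (21) then gives

$$S\langle\theta\rangle=F^{-1}\Big(Z_t+\frac\nu2\,\mathcal T[F^{-1}]\Big)+\mathcal O(S^{-0.35}).$$

Substitute both expansions into (23), average over $i$, and use (5). For a deterministic constant $b$, this gives

$$\bar\eta^{t-1}=\frac{b-\bar hY_t}{S_t}+\mathcal O(S_t^{-1.35}).$$

Replacing $t$ by $t+1$ changes the main term by $\mathcal O(\alpha_t/S_t)=\mathcal O(S_t^{-7/4})$. This proves (16). ∎
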